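\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\bf Heavy-tailed bandits with bounded central moments:\\ optimal regret to second order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic bandits whose rewards have a bounded central moment of order $1+\epsilon$, with $\epsilon\in(0,1]$. We give an anytime, translation invariant strategy whose gap-dependent and gap-free regret bounds are both of optimal order. On every instance, its regret exceeds that of any strategy with a uniform polylogarithmic guarantee by at most $O(\log\log n)$. This optimal regret is $a\log n+(b+o(1))\sqrt{\log n}$, and we identify $a$ and $b$. The second term separates finite from infinite variance: $b$ always vanishes when $\epsilon=1$, while for every $\epsilon<1$ it is positive on some instances.
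\end{abstract}

\section{Introduction}

In the stochastic bandit problem there are $K\ge2$ arms, with unknown reward distributions $\nu_1,\ldots,\nu_K$ and means $\mu_1,\ldots,\mu_K$. In round $t$ an agent pulls an arm $I_t$ and receives a fresh draw from $\nu_{I_t}$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in the first $n$ rounds. The \emph{regret} is
\[
R_n=\sum_{i=1}^K\Delta_i\,\E T_i(n)~.
\]
We assume only that, for known $\epsilon\in(0,1]$ and $v>0$,
\begin{equation}\label{eq:moment}
\E_{X\sim\nu_i}|X-\mu_i|^{1+\epsilon}\le v\qquad\text{for all } i~.
\end{equation}

\citet{BCL13} showed that one such moment is enough for logarithmic regret. Their Robust {\sc ucb} bounds have leading term of order $\sum_i(v/\Delta_i)^{1/\epsilon}\log n$. They are stated under \eqref{eq:moment} and also under a bound on the raw moment $\E|X|^{1+\epsilon}$, which implies \eqref{eq:moment} up to a factor $2^{1+\epsilon}$. For finite variance, their Theorem~4 reads
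\begin{equation}\label{eq:bcl}
R_n\le\sum_{i:\Delta_i>0}\Big(\frac{8v\log n}{\Delta_i}+8\Delta_i\log n+5\Delta_i\Big)~.
\end{equation}

The sharpest later results concern raw moments. \citet{WS21} removed the logarithm from the gap-free bound, with a policy that, as they note, is not translation invariant. \citet{AJK21} matched the asymptotic lower bound of \citet{LR85} and \citet{BK96}, with a remainder $O((\log n)^{2/3})$. First-order optimality under raw and central moment conditions is studied by \citet{BSH23}, and \citet{Ram26} characterizes the reward classes in which it can be achieved. More is known for bounded rewards. There the optimal regret is within $O(\log\log n)$ of its first-order term \citep{HT15,GMS19}, and this is compatible with minimax optimality \citep{GHMS22}.

In this paper we determine the optimal regret under \eqref{eq:moment} up to an additive $O(\log\log n)$. We construct one strategy that satisfies, for all $n\ge2$ and with $C$ depending only on $\epsilon$,
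\[
R_n\le C\sum_i\Delta_i+C\min\Bigg\{\sum_{i:\Delta_i>0}\frac{\Delta_i\log n}{\log\big(1+(\Delta_i^{1+\epsilon}/v)^{1/\epsilon}\big)}\;,\;\;
K^{\frac{\epsilon}{1+\epsilon}}(vn)^{\frac1{1+\epsilon}}\Bigg\}~.
\]
For small gaps the first expression has the order of the Robust {\sc ucb} bound, and for large gaps it improves on the order of \eqref{eq:bcl}. On every instance the same strategy satisfies
\begin{equation}\label{eq:intro}
R_n=\sum_{i:\Delta_i>0}\Delta_i\bigg(\frac{\log n}{\kappa_i}+\frac{\omega_i}{\kappa_i^{3/2}}\sqrt{\log n}\bigg)+o\big(\sqrt{\log n}\big)~.
\end{equation}
Here $\kappa_i$ is the usual Burnetas--Katehakis divergence, and $\omega_i\ge0$ is the expected maximum of a Gaussian process indexed by the alternatives closest to $\nu_i$.

We also prove a matching lower bound. No strategy with a uniform polylogarithmic guarantee, such as \eqref{eq:bcl}, improves on ours by more than $O(\log\log n)$ on any instance, even if it knows $n$.

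The class defined by \eqref{eq:moment} is not convex, so the closest alternative need not be unique. We show that for $\epsilon=1$ it is nevertheless unique, and everything after the first term of \eqref{eq:intro} is $O(\log\log n)$. For every $\epsilon<1$ there are instances with $\omega_i>0$. Thus the $O(\log\log n)$ remainder known for bounded rewards extends to finite variance, and fails for all lower central moments.

We first analyze a general strategy built from two confidence bounds. We then construct these bounds, prove the upper and lower bounds on the regret, and compare finite with infinite variance.

\section{Combined upper confidence bound strategies}

Rescaling the rewards, we take $v=1$. Let
\[
p=1+\epsilon,\qquad q=1+1/\epsilon,\qquad \phi(\eta)=\log(1+\eta^q),
\]
so that $1/p+1/q=1$ and $p/q=\epsilon$. Let $\cM$ be the set of laws with $\E|X-\E X|^p\le1$. The letter $C$ denotes constants that depend only on $\epsilon$ and may change from line to line. Constants in $O(\cdot)$ may depend on the instance. We regard the successive rewards of the arms as $K$ independent i.i.d.\ sequences. We often use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

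The strategy uses a coarse confidence bound $U$, which is accurate up to constants uniformly over $\cM$, and a fine bound $V$, which will decide when a suboptimal arm is abandoned. For the finite-time analysis we need only the following properties.

\begin{assumption}\label{ass}
The statistics $U_s(\tau)$, $\tau\ge1$, and $V_s(t)$, $t\ge3$, are functions of $X_1,\ldots,X_s$ with values in $[-\infty,\infty]$. If the $X_j$ are i.i.d.\ with a law in $\cM$ of mean $\mu$, then for every $\eta>0$:
\begin{enumerate}
\item[(a)] $\P(\inf_sU_s(\tau)<\mu-\eta)\le\min\{1/2,\;C(\tau\eta^q)^{-2}\}$.
\item[(b)] There is a random variable $Y\ge1$ with $\E Y\le3$, not depending on $\tau$, such that $U_s(\tau)<\mu+\eta$ whenever
\[
s\ge C\bigg(\frac{\log\big(e+\tau\eta^q+(\tau\eta^q)^{-1}\big)}{\phi(\eta)}+(1+\eta^{-q})Y\bigg)~.
\]
\item[(c)] $\P(\inf_sV_s(t)<\mu)\le\pi_t$, where $\pi_t=1/(e\,t\log^2t)$.
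\end{enumerate}
\end{assumption}

The policy is given in Figure~\ref{fig}. The level $t/K$ comes from {\sc moss} \citep{AB09}, and the idea of pairing such an index with a likelihood index is from \citet{GHMS22}. Letting the amount of exploration depend on the pull counts of all arms follows \citet{Lat18}, although our rule is different.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Combined UCB:}

\medskip
Pull each arm once. In round $t>K$, set
\[
e_t=0\quad\text{if}\quad\sum_{i=1}^KT_i(t-1)^{1/p}\ge\Big(\frac K{\log K}\Big)^{1/q}t^{1/p},\qquad e_t=1\quad\text{otherwise.}
\]
With $U_{i,s}$ and $V_{i,s}$ computed from the first $s$ rewards of arm $i$, let
\[
B_{i,s,t}=\min\big\{U_{i,s}(t),\;U_{i,s}(t/K)+e_t,\;V_{i,s}(t)\big\}~.
\]
Pull the first arm with the largest value of $B_{i,T_i(t-1),t}$.
\end{minipage}}
\caption{The Combined {\sc ucb} policy.}
\label{fig}
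\end{figure}

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, for all $\nu_1,\ldots,\nu_K\in\cM$ and $n\ge2$, Combined {\sc ucb} satisfies
\begin{equation}\label{eq:dep}
R_n\le C\sum_{i:\Delta_i>0}\Delta_i\Big(1+\frac{\log n}{\phi(\Delta_i)}\Big)
\end{equation}
and
\begin{equation}\label{eq:free}
R_n\le CK^{1/q}n^{1/p}+C\sum_i\Delta_i~.
\end{equation}
\end{proposition}

\begin{proof}
The first $K$ rounds cost $\sum_i\Delta_i$, so assume that $n>K$ and that some gap is positive. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps.

\medskip\noindent{\bf First step: two kinds of rounds.}
For $t>K$ let $Z_t=(\mu^*-\max_iB_{i,T_i(t-1),t})_+$. A round in which a suboptimal arm $i$ is pulled is \emph{optimistic} if $Z_t\le\Delta_i/2$, and \emph{pessimistic} otherwise.

In an optimistic round $U_{i,T_i(t-1)}(\tau)\ge\mu_i+\Delta_i/4$ holds for $\tau=t$. It also holds for $\tau=t/K$ if $e_t=0$ or $\Delta_i\ge4$. For these values of $\tau$, property (b) with $\eta=\Delta_i/4$ gives
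\begin{equation}\label{eq:opt}
T_i(t-1)<C\bigg(\frac{\log\big(e+\tau\Delta_i^q+(\tau\Delta_i^q)^{-1}\big)}{\phi(\Delta_i)}+(1+\Delta_i^{-q})Y_i\bigg),\qquad\E Y_i\le3~.
\end{equation}

The expected cost of the pessimistic rounds is at most
\begin{equation}\label{eq:pess}
\sum_{t=K+1}^n\int_0^{\Delta_{\max}}\P\big(2Z_t>\max\{x,\Delta_{\min}\}\big)\,dx~.
\end{equation}
Properties (a) and (c), applied to one optimal arm, give
\begin{equation}\label{eq:tail}
\P(Z_t>\eta)\le\pi_t+\min\Big\{1,\frac{C}{t^2\eta^{2q}}\Big\}+\frac{CK^2}{t^2(1+\eta)^{2q}}+\min\Big\{\P(e_t=0),\frac{CK^2}{t^2\eta^{2q}}\Big\}~.
\end{equation}
Since $\sum_t\pi_t<\infty$, the first term contributes at most $C\Delta_{\max}$ to \eqref{eq:pess}.

\medskip\noindent{\bf Second step: proof of \eqref{eq:free}.}
The last three terms of \eqref{eq:tail} have integral at most $C(K/t)^{1/q}$ over $\eta>0$, and $\sum_{t\le n}(K/t)^{1/q}\le pK^{1/q}n^{1/p}$. This bounds the cost of the pessimistic rounds. The same sum bounds the cost of all rounds with $\Delta_{I_t}\le(K/t)^{1/q}$.

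In any remaining round in which a suboptimal arm $i$ is pulled, $t\Delta_i^q>K$. As $1/\phi(\Delta)\le C\Delta^{-q}$ for $\Delta<4$, inequality \eqref{eq:opt} yields
\[
T_i(t-1)<A_i+C\Delta_i^{-q}(\log K)\ind_{\{e_t=1\}},\qquad
A_i=C\bigg(\frac{\log(e+n\Delta_i^q/K)}{\phi(\Delta_i)}+(1+\Delta_i^{-q})Y_i\bigg).
\]
Let $t'\le n$ be the last round with $e_{t'}=1$ and put $T_i'=T_i(t'-1)$, or $T_i'=0$ if there is no such round. The number of remaining rounds in which arm $i$ is pulled is then at most $A_i+\min\{T_i',C\Delta_i^{-q}\log K\}$. From $\min\{x,y\}\le x^{1/p}y^{1/q}$ and the definition of $e_{t'}$,
\[
\sum_{i:\Delta_i>0}\Delta_i\min\{T_i',C\Delta_i^{-q}\log K\}\le C(\log K)^{1/q}\sum_i(T_i')^{1/p}\le CK^{1/q}n^{1/p}~.
\]
It remains to check that $\Delta_i\E A_i\le C(\Delta_i+(n/K)^{1/p})$ when $x=n\Delta_i^q/K\ge1$. For $\Delta_i\le1$ the left side is at most $C(n/K)^{1/p}x^{-1/p}\log(e+x)$, which suffices. For $\Delta_i>1$ it is at most $C\Delta_i+C\Delta_i\log(e+n/K)/\phi(\Delta_i)$. The last term is at most $C\Delta_i$ if $\Delta_i\ge(n/K)^{1/(2p)}$, and at most $C(n/K)^{1/p}$ otherwise.

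\medskip\noindent{\bf Third step: proof of \eqref{eq:dep}.}
Let $Q$ be the sum in \eqref{eq:dep} and let $H=\sum_{i:\Delta_i>0}\Delta_i^{-1/\epsilon}$. Since $\phi(\Delta)\le\Delta^q$, we have $H\log n\le Q$. If $n\Delta_i^q\le1$, then $T_i(n)\le\Delta_i^{-q}$. Otherwise the logarithm in \eqref{eq:opt}, for $\tau=t$, is at most $C(\log n+\phi(\Delta_i))$. Hence the optimistic rounds cost at most $CQ$ in expectation.

The second term of \eqref{eq:tail} is at most $C/(t\eta^q)$. A term of this size contributes at most $C\Delta_{\min}^{-1/\epsilon}\log n\le CQ$ to \eqref{eq:pess}. For the other terms we distinguish two cases, according to the number $K^*$ of optimal arms.

Suppose that $K^*>2^{-q}K/\log K$. By independence of the arms,
\[
\P(Z_t>\eta)\le\bigg(\pi_t+\frac C{t^2\eta^{2q}}+\min\Big\{\frac12,\frac{CK^2}{t^2\eta^{2q}}\Big\}\bigg)^{K^*}.
\]
As $\pi_t\le1/8$, the bracket is at most $3/4$ once $t\eta^q$ exceeds a constant. Moreover $K^2(3/4)^{K^*-1}\le C$. Therefore $\P(Z_t>\eta)\le\pi_t+C/(t\eta^q)$ for all $\eta$, and \eqref{eq:dep} follows.

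Suppose now that $K^*\le2^{-q}K/\log K$. Then at least $K/2$ arms are suboptimal, and each has $\Delta_i+\Delta_i^{-1/\epsilon}\ge1$. So the third term of \eqref{eq:tail} contributes at most $CK\le CQ$. In the sum defining $e_t$, the optimal arms account for at most $(K^*)^{1/q}t^{1/p}$, which is at most half of the threshold. Thus $e_t=0$ implies, by H\"older's inequality,
\[
\frac12\Big(\frac K{\log K}\Big)^{1/q}t^{1/p}\le\sum_{i:\Delta_i>0}T_i(n)^{1/p}\le H^{1/q}\Big(\sum_i\Delta_iT_i(n)\Big)^{1/p}.
\]
By Markov's inequality, $\P(e_t=0)\le\min\{1,t_0/t\}$ with $t_0=2^p(H\log K/K)^\epsilon R_n$. The fourth term of \eqref{eq:tail} therefore contributes at most
\[
C\sum_{t\ge1}(K/t)^{1/q}\min\{1,t_0/t\}^{1-1/(2q)}\le CK^{1/q}t_0^{1/p}\le C(H\log K)^{1/q}R_n^{1/p}~.
\]
We obtain $R_n\le CQ+CQ^{1/q}R_n^{1/p}$, and Young's inequality gives $R_n\le CQ$.
\end{proof}

\subsection{Median of means}

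For the coarse bound we use the median-of-means estimator, as \citet{BCL13} do, but we optimize over both the size and the number of blocks. Let $\hmu_{N,k}$ be a median of the means of the first $k$ consecutive blocks of $N$ observations. Put
\[
A_N=e+\frac\tau N+\frac N\tau,\qquad b_{N,k}=\frac{(32A_N^{8/k})^{1/p}}{N^{1/q}},\qquad U_s(\tau)=\min_{N,k}\big(\hmu_{N,k}+b_{N,k}\big)~.
\]
The minimum is over $N\in\{1,2,4,\ldots\}$ and integers $k\ge16/\epsilon$ with $Nk\le s$. It is $+\infty$ if there is no such pair.

\begin{lemma}\label{lem:mom}
The statistic $U$ satisfies parts (a) and (b) of Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
Independent centered variables satisfy $\E|\sum_j\zeta_j|^p\le2\sum_j\E|\zeta_j|^p$ \citep{BE65}. So a block mean is at distance at least $x$ from $\mu$ with probability at most $2/(N^\epsilon x^p)$. A union bound over sets of $\lceil k/2\rceil$ blocks gives
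\begin{equation}\label{eq:mom}
\P(|\hmu_{N,k}-\mu|\ge x)\le\big(8/(N^\epsilon x^p)\big)^{k/2}~.
\end{equation}
In particular,
\[
\P(\hmu_{N,k}+b_{N,k}<\mu-\eta)\le2^{-k}A_N^{-4}\Big(\frac{b_{N,k}}{b_{N,k}+\eta}\Big)^{pk/2}.
\]
Since $k\ge16/\epsilon$, we have $pk/2\ge2q$ and $b_{N,k}^{2q}\le CA_N/N^2\le CA_N^3/\tau^2$. The right side is thus at most $2^{-k}A_N^{-1}\min\{1,C(\tau\eta^q)^{-2}\}$. As $\sum_NA_N^{-1}\le4$, summing over $N$ and $k$ proves (a).

For (b), take the smallest $N\in\{1,2,4,\ldots\}$ for which $z=N^\epsilon(\eta/2)^p/32$ is at least $e$. Then $N$ is within constant factors of $1+\eta^{-q}$, and $N/\log z\le C/\phi(\eta)$. By \eqref{eq:mom}, the event $\hmu_{N,k}\ge\mu+\eta/2$ has probability at most $2^{-k}$. Let $Y-1$ be the largest $k$ for which it occurs, or $0$ if there is none. Then $\E Y\le3$. For
\[
k=\big\lceil\max\{16/\epsilon,\;Y,\;8\log A_N/\log z\}\big\rceil
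\]
we have $b_{N,k}\le\eta/2$, and so $U_s(\tau)<\mu+\eta$ for all $s\ge Nk$. Finally, $\tau\ge1$ implies $\log A_N\le C\log(e+\tau\eta^q+(\tau\eta^q)^{-1})$.
\end{proof}

\subsection{Empirical likelihood}

Let $\cL$ be the set of functions
\[
L(x)=1-\alpha x+\beta(|x|^p-1)
\]
that are nonnegative on the real line. The corresponding pairs $(\alpha,\beta)$ form a compact convex subset of $[-1,1]\times[0,1]$ with nonempty interior. If $G\in\cM$ has mean $m$, then $\E_GL(X-m)\le1$ for all $L\in\cL$. For any law $F$ with a finite $p$-th moment, define
\[
D(F,m)=\max_{L\in\cL}\E_F\log L(X-m)~.
\]
The maximum is attained, since the objective is upper semicontinuous by Fatou's lemma. With $\hF_r$ the empirical law of $X_1,\ldots,X_r$, and $\sup\emptyset=-\infty$, the fine bound is
\[
V_s(t)=\sup\Big\{m:\ rD(\hF_r,m)\le\log t+2\log\log t+2\log(r+1)+2\ \text{ for all }r\le s\Big\}.
\]
It is nonincreasing in $s$ and nondecreasing in $t$. This is a central-moment version of the index of \citet{AJK21}. The next proof is their mixture argument, with the shrinking device of \citet{BK99}.

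\begin{lemma}\label{lem:el}
The statistic $V$ satisfies part (c) of Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
Let $M_r$ be the average of $\prod_{j\le r}L(X_j-\mu)$ under the uniform distribution on the pairs $(\alpha,\beta)$. It is a nonnegative supermartingale with $M_0=1$. If $\widehat L$ attains $D(\hF_r,\mu)$, the set $(r\widehat L+\cL)/(r+1)$ has relative area $(r+1)^{-2}$, and its elements are at least $r\widehat L/(r+1)$. Hence $M_r\ge\exp(rD(\hF_r,\mu))/(e(r+1)^2)$. Now apply Ville's inequality.
\end{proof}

We next relate $D$ to the Kullback--Leibler divergence. Part (b) below is a duality of the kind established by \citet{HT10} and \citet{AJG20}. Parts (a) and (c) control the dependence on $m$, and will take the place of convexity of the model.

\begin{lemma}\label{lem:dual}
Let $F$ have mean $\mu$ and a finite $p$-th moment. For $m\ne\mu$ put $f_m(x)=\log L(x-m)$, where $L$ attains $D(F,m)$. By strict concavity, $f_m$ is unique $F$-almost surely.
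\begin{enumerate}
\item[(a)] The function $D(F,\cdot)$ is $10$-Lipschitz, and it is positive at every $m\ne\mu$.
\item[(b)] For $m\neq\mu$ there is a law $G_m=e^{-f_m}F+w\delta_y$, with $w\ge0$, that has mean $m$ and central $p$-th moment $1$ and satisfies $F=e^{f_m}G_m$. Moreover,
\[
D(F,m)=\KL(F,G_m)=\min\{\KL(F,G):\ G\in\cM\text{ has mean }m\}~.
\]
\item[(c)] For $m,m'\ne\mu$, we have $\E_Fe^{-f_m}\le1$ and $\E_Fe^{f_{m'}-f_m}\le e^{10|m-m'|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating along the segment from the maximizer to any $\widetilde L\in\cL$ gives, by monotone convergence,
\begin{equation}\label{eq:foc}
\E_F\big[\widetilde L(X-m)\,e^{-f_m(X)}\big]\le1~.
\end{equation}
The function $L_0(x)=(1+|x|^p)/2$ belongs to $\cL$. For $L\in\cL$ and $|h|\le1$,
\[
L(x+h)\le L(x)+|h|(3+2|x|)\le L(x)+10|h|L_0(x)~.
\]
By convexity of $\cL$ and iteration, for every real $h$ there is $\widetilde L\in\cL$ with $L(\cdot+h)\le e^{10|h|}\widetilde L$. This proves the Lipschitz property. Together with \eqref{eq:foc} and the fact that $1\in\cL$, it also proves (c).

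For the rest, translate so that $m=0\ne\mu$. For fixed $b>0$ and small $h>0$, the function $1+h(-\mathrm{sgn}(\mu)x+b(|x|^p-1))$ lies in $\cL$. The derivative of its expected logarithm at $h=0$ is $|\mu|+b(\E_F|X|^p-1)$, which is positive for small $b$. Thus $D(F,0)>0$. In particular the maximizer $L$ is not constant, so it has $\beta>0$.

On the span of $1$, $x$ and $|x|^p$, consider the linear functional
\[
\Lambda(g)=\tfrac12\big(g(1)+g(-1)\big)-\E_F[g(X)/L(X)]~.
\]
It is finite by \eqref{eq:foc} applied to $L_0$. Each nonzero nonnegative $g$ in the span is a positive multiple of an element of $\cL$, so $\Lambda(g)\ge0$. Also $\Lambda(L)=0$. Let $c(a)=\max_x(ax-|x|^p)$ and $g_a(x)=|x|^p-ax+c(a)$. The function $g_a$ is nonnegative and vanishes at $c'(a)$. Write $L=\beta(g_a+z)$ with $z\ge0$, and set $y=c'(a)$ and $w=\Lambda(1)\ge0$. Then $\Lambda(g_a)=0$ and $wz=0$. Since $a$ minimizes $a'\mapsto\Lambda(g_{a'})$, we also have $\Lambda(y-x)=0$.

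The functions $1$, $y-x$ and $g_a$ form a basis of the span, so $\Lambda(g)=wg(y)$ for all $g$. This says that $G_0=F/L+w\delta_y$ has mass $1$, mean $0$ and $p$-th moment $1$. As $wL(y)=0$, we have $F=LG_0$, and so $\KL(F,G_0)=D(F,0)$. For any $G\in\cM$ of mean $0$, Jensen's inequality gives $\KL(F,G)\ge\E_F\log L-\log\E_GL\ge D(F,0)$.
\end{proof}

Fix a suboptimal arm $i$, with rewards $X_1,X_2,\ldots$, and let $f_m$ and $G_m$ refer to $F=\nu_i$. Using $L_0$ we see that, for every law $F'$ with a finite $p$-th moment,
\begin{equation}\label{eq:far}
D(F',m)\ge\E_{F'}\log\frac{1+(m_1-X)_+^p}2\qquad\text{whenever }m\ge m_1~.
\end{equation}
Hence $D(\nu_i,m)\to\infty$ as $m\to\infty$. By Lemma~\ref{lem:dual},
\[
\kappa_i:=\inf\{\KL(\nu_i,G):\ G\in\cM\text{ has mean}>\mu^*\}=\min_{m\ge\mu^*}D(\nu_i,m)\in(0,\infty),
\]
and the set $\cA_i$ of minimizing $m$ is compact. Let $(\xi(m))_{m\ge\mu^*}$ be the centered Gaussian process with covariance $\mathrm{Cov}_{\nu_i}(f_m,f_{m'})$. Both $x^2$ and $x^4$ are at most $24(\cosh x-1)$, so Lemma~\ref{lem:dual}(c) gives, on bounded intervals,
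\begin{equation}\label{eq:incr}
\E_{\nu_i}(f_m-f_{m'})^2+\E_{\nu_i}(f_m-f_{m'})^4=O(|m-m'|)~.
\end{equation}
In particular $\xi$ has a continuous version, and we define
\[
\omega_i=\E\max_{m\in\cA_i}\xi(m)~.
\]

Our benchmark is the number of samples that an observer who knows $\nu_i$ needs in order to reject all the laws $G_m$. Fix $m_1>\mu^*$ such that the right side of \eqref{eq:far} is at least $4\kappa_i$ for $F'=\nu_i$. For large $n$, write $\ell=\log n$, let $\Gamma$ be the set of points $\mu^*+j/\ell$, $j=1,2,\ldots$, that do not exceed $m_1$, and put
\[
S_s(m)=\sum_{j=1}^sf_m(X_j),\qquad\Phi_s=\min_{m\in\Gamma}S_s(m),\qquad\sigma(x)=\inf\{s\ge1:\Phi_s\ge x\}~.
\]
The benchmark is $s_i(n)=\E\sigma(\ell)$. The following lemma is proved in Appendix~\ref{app}. A term of square-root order of the same type is known in sequential testing of finitely many hypotheses, when several are equally close to the truth \citep{DTV00}.

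\begin{lemma}\label{lem:pass}
If $|y|=O(\log\ell)$, then $\E\sigma(\ell+y)=s_i(n)+O(\log\ell)$ and $\E\sigma(\ell+y)^2=O(\ell^2)$. If also $y\ge0$, then $\sigma(\ell+y)\in[\ell/(2\kappa_i),3\ell/\kappa_i]$ with probability $1-O(\ell^{-2})$. Finally,
\[
s_i(n)=\frac{\log n}{\kappa_i}+\frac{\omega_i+o(1)}{\kappa_i^{3/2}}\sqrt{\log n}~.
\]
\end{lemma}

We can now state the main result. Adding a constant to all rewards adds the same constant to $U$ and $V$, so the policy is translation invariant.

\begin{theorem}\label{th:upper}
Let $\epsilon\in(0,1]$ and $\nu_1,\ldots,\nu_K\in\cM$. Combined {\sc ucb}, with $U$ and $V$ as above, satisfies \eqref{eq:dep} and \eqref{eq:free} for all $n\ge2$. Furthermore, for every suboptimal arm $i$,
\[
\E T_i(n)\le s_i(n)+O(\log\log n)=\frac{\log n}{\kappa_i}+\frac{\omega_i+o(1)}{\kappa_i^{3/2}}\sqrt{\log n}~.
\]
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop} and Lemmas~\ref{lem:mom} and~\ref{lem:el}. For the second, let $n$ be large and $\sigma=\sigma(\ell+5\log\ell)$. Let $E$ be the event that $\sigma\in[\ell/(2\kappa_i),3\ell/\kappa_i]$ and that, for all $s$ in this interval,
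\[
\sum_{j\le s}\log\frac{1+(m_1-X_j)_+^p}2\ge3\kappa_is~.
\]
The summands have mean at least $4\kappa_i$ and finite variance. By Kolmogorov's maximal inequality and Lemma~\ref{lem:pass}, $\P(E^c)=O(1/\ell)$.

Suppose that $E$ holds. For $m\ge m_1$, \eqref{eq:far} gives $\sigma D(\hF_\sigma,m)\ge3\ell/2$. Every $m\in[\mu^*-2/\ell,m_1]$ is within $3/\ell$ of $\Gamma$, so Lemma~\ref{lem:dual}(a), applied to $\hF_\sigma$, gives
\[
\sigma D(\hF_\sigma,m)\ge\Phi_\sigma-30\sigma/\ell\ge\ell+5\log\ell-O(1)~.
\]
The threshold in the definition of $V$, for $r=\sigma$ and $t=n$, is $\ell+4\log\ell+O(1)$. Hence $V_{i,\sigma}(n)\le\mu^*-2/\ell$. By monotonicity of $V$, any pull of arm $i$ in a round $t\le n$ with $T_i(t-1)\ge\sigma$ has $Z_t\ge2/\ell$.

Let $n_0=\lceil\ell^{2q}\rceil$, and let $N$ count the rounds $t>n_0$ with $Z_t>1/\ell$. By \eqref{eq:tail}, $\E N=O(1)$. By \eqref{eq:dep}, $\E T_i(n_0)=O(\log\ell)$. Every pull of arm $i$ with $Z_t\le1/\ell$ is optimistic, so by \eqref{eq:opt} there are $O(\ell+Y_i)$ such pulls up to round $n$, whether or not $E$ holds. Therefore
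\[
T_i(n)\le T_i(n_0)+N+\sigma+O(\ell+Y_i)\ind_{E^c}~.
\]
Take expectations and use Lemma~\ref{lem:pass}.
\end{proof}

For the lower bound, as in \citet{GMS19}, we consider policies with a guarantee that is uniform over instances. Call a policy \emph{regular} if there are constants $C',r>0$ such that, for all $n\ge2$ and all $\nu_1,\ldots,\nu_K\in\cM$,
\[
R_n\le C'(\log n)^r\sum_{i:\Delta_i>0}(\Delta_i^r+\Delta_i^{-r})~.
\]
The policy may be randomized and may depend on $n$, and the constants may depend on $K$. Any policy satisfying \eqref{eq:dep} is regular, and so is any policy satisfying \eqref{eq:bcl} when $\epsilon=1$.

\begin{theorem}\label{th:lower}
For every regular policy, all $\nu_1,\ldots,\nu_K\in\cM$ and every suboptimal arm $i$,
\[
\E T_i(n)\ge s_i(n)-O(\log\log n)~,
\]
where the implied constant also depends on $C'$ and $r$. Consequently, Combined {\sc ucb} satisfies \eqref{eq:intro}, and its regret exceeds that of any regular policy by at most $O(\log\log n)$.
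\end{theorem}

\begin{proof}
Write $T=T_i(n)$. For $m\in\Gamma$, let $\P_m$ be the law of the first $n$ rounds when $\nu_i$ is replaced by $G_m$. In that instance arm $i$ is the only optimal arm, and all other gaps lie between $1/\ell$ and a constant. Regularity and Markov's inequality give
\[
\P_m(T\le n/2)=O(\ell^{2r+1}/n)\quad\text{uniformly in }m\in\Gamma,\qquad\P(T>n/2)=O(\ell^r/n)~.
\]
Since $\nu_i=e^{f_m}G_m$, the law of the first $n$ rounds in the original instance has density $\exp(S_T(m))$ with respect to $\P_m$. With $y=(2r+4)\log\ell$, it follows that
\[
\P\big(T\le n/2,\ S_T(m)<\ell-y\big)\le ne^{-y}\,\P_m(T\le n/2)=O(\ell^{-3})~.
\]
There are $O(\ell)$ points in $\Gamma$. Thus, with probability $1-O(\ell^{-2})$, we have $\Phi_T\ge\ell-y$ and hence $T\ge\sigma(\ell-y)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pass},
\[
\E T\ge\E\sigma(\ell-y)-O(1)=s_i(n)-O(\log\ell)~.\qedhere
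\]
\end{proof}

Theorem~\ref{th:lower} also shows that the coefficient of $\log n$ in \eqref{eq:dep} has the right order for every vector of gaps. Take deterministic rewards and put $x=2^{1/\epsilon}\Delta_i^q$. The law with mass $1/(1+x)$ at $\mu_i$ and the remaining mass at $\mu^*+\Delta_i/x$ has mean $\mu^*$. Its central moment is $\Delta_i^p(1+x^{-\epsilon})/(1+x)\le2\Delta_i^px^{-\epsilon}=1$. Hence $\kappa_i\le\log(1+x)\le2^{1/\epsilon}\phi(\Delta_i)$.

In particular, a large gap costs order $\Delta_i\log n/\log\Delta_i$. The median-of-means bound in Theorem~3 of \citet{BCL13} therefore needs an additional term for large gaps; the deviation inequality behind it requires a sample size of order at least $\log(1/\delta)$. As for \eqref{eq:free}, its first term matches the lower bound in their Theorem~2, and $\sum_i\Delta_i$ is the cost of trying each arm once.

\subsection{Finite and infinite variance}

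It remains to decide whether $\omega_i$ can be positive. This depends on whether $D(\nu_i,m)$ increases with $m$, that is, on whether a mean further from the truth is always easier to rule out.

\begin{theorem}\label{th:dich}
\begin{enumerate}
\item[(a)] Let $\epsilon=1$. For all $\nu_1,\ldots,\nu_K\in\cM$ and every suboptimal arm $i$, we have $\cA_i=\{\mu^*\}$ and $\omega_i=0$. Moreover, Combined {\sc ucb} satisfies
\[
R_n=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kappa_i}\log n+O(\log\log n)~.
\]
\item[(b)] Let $\epsilon<1$. There are $\nu_1,\nu_2\in\cM$, with arm $2$ suboptimal, for which $\omega_2>0$. Thus, for some $c>0$, every regular policy has $R_n\ge(\Delta_2/\kappa_2)\log n+c\sqrt{\log n}$ on this instance for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf First step: $D$ is increasing when $\epsilon=1$.}
Let $F\in\cM$ have mean $\mu<m$. We claim that $D(F,m)$ has a maximizer with $\alpha>0$. Translate so that $m=0$, and write $F=LG$ as in Lemma~\ref{lem:dual}(b), where $G$ has mean $0$ and variance $1$. Since $\beta>0$ and $F$ has a second moment, $G$ has a fourth moment. Let $\gamma=\E_GX^3$ and
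\[
\rho=\E_G(X^2-\gamma X-1)^2=\E_GX^4-\gamma^2-1\ge0~;
\]
this is Pearson's inequality between skewness and kurtosis. From $F=LG$ we get $\mu=\beta\gamma-\alpha$ and $\E_FX^2=1+\gamma\mu+\beta\rho$. As $F$ has variance at most $1$,
\[
\mu(\gamma-\mu)+\beta\rho\le0~.
\]
Since $\mu<0$, this forces $\gamma\ge\mu$. Hence $\alpha=\beta(\gamma-\mu)+(1-\beta)|\mu|\ge0$.

If $\alpha=0$, then $\beta=1$, $\gamma=\mu<0$ and $\rho=0$. In that case $L(x)=x^2$ agrees $F$-almost surely with $x^2+h(1+\gamma x-x^2)$. For small $h>0$ this function lies in $\cL$ and has $\alpha=-h\gamma>0$. This proves the claim.

Take such a maximizer $L$. A translate of a nonnegative quadratic is again one, so
\begin{equation}\label{eq:shift}
L(\cdot+h)=(1-\alpha h+\beta h^2)\,\widetilde L\qquad\text{for some }\widetilde L\in\cL~.
\end{equation}
Thus $D(F,m+h)>D(F,m)$ for $0<h<\alpha/\beta$. This holds at every $m>\mu$, so the continuous function $D(F,\cdot)$ is strictly increasing on $(\mu,\infty)$. In particular $\cA_i=\{\mu^*\}$ and $\omega_i=0$.

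\medskip\noindent{\bf Second step: the remainder when $\epsilon=1$.}
By Theorems~\ref{th:upper} and~\ref{th:lower}, it suffices to show that $s_i(n)=\ell/\kappa_i+O(\log\ell)$. Wald's identity for $S_s(\mu^*+1/\ell)$ gives $(\kappa_i+10/\ell)\,s_i(n)\ge\ell$, which is the lower bound.

For the upper bound, let $(\alpha,\beta)$ be a maximizer at $\mu^*$ with $\alpha>0$. If $\mu^*\le m\le\mu^*+\alpha/\beta$, then \eqref{eq:shift} and \eqref{eq:foc} give $\E e^{f_{\mu^*}-f_m}\le1$. For the other $m\in[\mu^*,m_1]$, the mean of $f_{\mu^*}-f_m$ is negative and bounded away from $0$, while $\E e^{|f_{\mu^*}-f_m|}$ is bounded by Lemma~\ref{lem:dual}(c). So there is $c\in(0,1]$ such that $\E e^{c(f_{\mu^*}-f_m)}\le1$ for all $m\in[\mu^*,m_1]$. By Ville's inequality and a union bound, with probability $1-O(\ell^{-2})$,
\[
\Phi_s\ge S_s(\mu^*)-(3/c)\log\ell\qquad\text{for all }s~.
\]
On this event $\sigma(\ell)$ is at most the first time that $S_s(\mu^*)$ exceeds $x=\ell+(3/c)\log\ell$. By Wald's identity and the overshoot bound of \citet{Lor70}, that time has mean at most $x/\kappa_i+\E f_{\mu^*}^2/\kappa_i^2$. The complementary event contributes $O(1)$ to $\E\sigma(\ell)$, by the Cauchy--Schwarz inequality. This proves (a).

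\medskip\noindent{\bf Third step: $D$ need not be increasing when $\epsilon<1$.}
For $\theta\in(0,1/2)$ define $d>0$ by $d^{-p}=\theta(1-\theta)^p+(1-\theta)\theta^p$. Put $a=(1-\theta)d$, $y=\theta d$ and
\[
G=\theta\delta_{-a}+(1-\theta)\delta_y,\qquad F=(1-\theta)\delta_{-a}+\theta\delta_y~.
\]
The law $G$ has mean $0$ and $p$-th moment $1$. Since $\theta a=(1-\theta)y$, the latter fact can be written $\theta(a^\epsilon+y^\epsilon)=1/a$. The law $F$ is a reflection of $G$, so $F\in\cM$, and its mean $\mu$ is negative. As $\theta\to0$ we have $ay^\epsilon\sim\theta^{\epsilon-1}\to\infty$. Fix $\theta$ such that $ay^\epsilon>q$.

For $b\in[0,y]$ the function
\[
L(x)=\frac{|x|^p-pb^\epsilon x+\epsilon b^p}{1+\epsilon b^p}
\]
belongs to $\cL$ and vanishes at $b$. Its value at $y$ is $y^p>y/a$ when $b=0$, and is $0$ when $b=y$. Choose $b\in(0,y)$ such that $L(y)=y/a=\theta/(1-\theta)$. Since $\E_GL=1$, we get $L(-a)=(1-\theta)/\theta$. Hence $F=LG$ and $D(F,0)\le\KL(F,G)=\E_F\log L(X)$.

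By convexity of $L$ and concavity of $x^\epsilon$,
\[
\frac ya=L(y)\le p(y^\epsilon-b^\epsilon)(y-b)\le q\,y^{1-\epsilon}(y^\epsilon-b^\epsilon)^2~.
\]
Together with $ay^\epsilon>q$, this gives $y^\epsilon-b^\epsilon>1/a$. Consequently
\[
\frac{\partial}{\partial m}\E_F\log L(X-m)\Big|_{m=0}=-\E_GL'(X)=-\frac{p\,(y^\epsilon-b^\epsilon-1/a)}{1+\epsilon b^p}<0~.
\]
Since $D(F,m)\ge\E_F\log L(X-m)$, there is $m'\in(\mu,0)$ with $D(F,m')>D(F,0)$.

\medskip\noindent{\bf Fourth step: two closest alternatives.}
Let $\kappa$ be the minimum of $D(F,\cdot)$ on $[m',\infty)$, attained at $m''$. Then $0=D(F,\mu)<\kappa<D(F,m')$. Let $\mu^*$ be the largest point of $(\mu,m')$ at which $D(F,\cdot)=\kappa$. Take $\nu_1=\delta_{\mu^*}$ and $\nu_2=F$. Then $\kappa_2=\kappa$, and $\cA_2$ contains both $\mu^*$ and $m''$.

Suppose that $f_{\mu^*}=f_{m''}=f$ almost surely under $F$. By Lemma~\ref{lem:dual}(b), the laws $G_{\mu^*}$ and $G_{m''}$ are then of the form $e^{-f}F+w\delta_z$, with the same $w$ and two values of $z$. The mean of such a law is affine in $z$, and its central $p$-th moment is convex in $z$. Some intermediate $z$ therefore gives a law in $\cM$ with mean $m'$. This law dominates $e^{-f}F$, so $D(F,m')\le\E_Ff=\kappa$, a contradiction.

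Thus $f_{\mu^*}-f_{m''}$ has mean zero and is not almost surely zero. We conclude that
\[
\omega_2\ge\E\max\{\xi(\mu^*),\xi(m'')\}=\sqrt{\frac{\mathrm{Var}_F(f_{\mu^*}-f_{m''})}{2\pi}}>0~.
\]
The last claim of (b) follows from Theorem~\ref{th:lower} and Lemma~\ref{lem:pass}.
\end{proof}

\section{Discussion and conclusions}

Under a central moment bound, one translation invariant policy has gap-dependent and gap-free guarantees of optimal order, and is optimal among regular policies up to $O(\log\log n)$ on each instance. With finite variance, the hardest alternative to a suboptimal arm always has mean exactly $\mu^*$. With only a lower moment, an alternative with a strictly larger mean can be just as hard to reject. The policy must then wait for the slowest of several likelihood ratios, and this delay is the term of order $\sqrt{\log n}$. It appears only when closest alternatives tie.

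Several points remain open. We have not determined the term of order $\log\log n$, and our asymptotic remainders depend on the instance. The constant $C$ in Proposition~\ref{prop} is not optimized, so \eqref{eq:bcl} may be numerically smaller than \eqref{eq:dep}. The policy stores all rewards and searches over $m$ in a problem that need not be convex; we do not know whether its guarantees can be obtained with constant time and space per update. Finally, it needs $\epsilon$ and $v$. The cost of not knowing the moment parameters is studied by \citet{GM26}.

\appendix
\section{Passage times}\label{app}

Here we prove Lemma~\ref{lem:pass}. Write $\kappa=\kappa_i$ and $J=[\mu^*,m_1]$. By the choice of $m_1$, the interval $J$ contains $\cA_i$.

\medskip\noindent{\bf First step: crude bounds.}
Uniformly over $m\in J$ we have $\E e^{-f_m}\le1$, $\E e^{f_m}=O(1)$ and $\E f_m\ge\kappa$. Chernoff's bound and Ville's inequality, each with a union bound over $\Gamma$, give a constant $c>0$ such that
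\begin{equation}\label{eq:crude}
\P(\Phi_s<\kappa s/2)\le O(\ell)\,e^{-cs},\qquad\P\big(\inf_s\Phi_s<-3\log\ell\big)=O(\ell^{-2})~.
\end{equation}
Hence $\P(\sigma(x)>s)\le O(\ell)e^{-cs}$ for all integers $s\ge2x/\kappa$. This gives the second moment bound and the upper end of the interval in the lemma. It also gives $\E\sigma(y)=O(y+\log\ell)$ for $y>0$.

We have $\Phi_{s+r}\ge\Phi_s+\Phi_r'$, where $\Phi'$ is computed from $X_{s+1},X_{s+2},\ldots$ By the strong Markov property, $\E\sigma(x)\le\E\sigma(x+y)\le\E\sigma(x)+\E\sigma(y)$ for $x,y>0$. This proves the first assertion of the lemma. The same property, with the second part of \eqref{eq:crude}, gives
\begin{equation}\label{eq:sandwich}
\P(\Phi_s\ge\ell)\le\P(\sigma(\ell)\le s)\le\P(\Phi_s\ge\ell-3\log\ell)+O(\ell^{-2})~.
\end{equation}

\medskip\noindent{\bf Second step: a central limit theorem.}
For integers $s\in[\ell/(2\kappa),3\ell/\kappa]$ and $m\in\Gamma$, put
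\[
\xi_s(m)=\frac{sD(\nu_i,m)-S_s(m)}{\sqrt s}~.
\]
Extend $\xi_s$ to $J$, linearly between grid points and as a constant at both ends. Distinct grid points are at least $1/\ell$ apart, so \eqref{eq:incr} gives
\[
\E\big(\xi_s(m)-\xi_s(m')\big)^4=O\big(|m-m'|^2+|m-m'|/s\big)=O(|m-m'|^2)
\]
on $\Gamma$. The final bound extends to $J$ by interpolation. Also $\E\xi_s(m)^4=O(1)$. By Kolmogorov's continuity criterion, the processes $\xi_s$ are tight in $C(J)$, and $\sup_J|\xi_s|$ is bounded in $L^4$.

For fixed $m\in J$, \eqref{eq:incr} shows that $\xi_s(m)$ differs from $(sD(\nu_i,m)-S_s(m))/\sqrt s$ by $O(\ell^{-1/2})$ in $L^2$. The multivariate central limit theorem then shows that $\xi_s$ converges in law to $\xi$ in $C(J)$, as $n\to\infty$ with $s$ in the above range. Now consider
\[
W_s=\frac{\kappa s-\Phi_s}{\sqrt s}=\max_{m\in\Gamma}\Big(\xi_s(m)-\sqrt s\,\big(D(\nu_i,m)-\kappa\big)\Big)~.
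\]
The subtracted term is nonnegative, and tends to infinity uniformly outside any neighborhood of $\cA_i$. At the grid point nearest to a point of $\cA_i$ it is at most $10\sqrt s/\ell$, which tends to $0$. Therefore $W_s$ is bounded in $L^4$ and converges in law to $W=\max_{m\in\cA_i}\xi(m)$.

\medskip\noindent{\bf Third step: the expectation.}
Apply \eqref{eq:sandwich} and the $L^4$ bound with $s=\lceil\ell/(2\kappa)\rceil$. This gives $\P(\sigma(\ell)\le\ell/(2\kappa))=O(\ell^{-2})$, and hence the lower end of the interval in the lemma. Next,
\[
\frac{s_i(n)-\ell/\kappa}{\sqrt\ell}=\int_{-\sqrt\ell/\kappa}^\infty\Big(\P\big(\sigma(\ell)>\ell/\kappa+x\sqrt\ell\big)-\ind_{\{x<0\}}\Big)\,dx~.
\]
By the bound just proved and the first step, the values of $x$ for which $\ell/\kappa+x\sqrt\ell$ lies outside $[\ell/(2\kappa)+1,3\ell/\kappa]$ contribute $o(1)$. On the remaining range, \eqref{eq:sandwich} and the $L^4$ bound show that the integrand is $O(1/(1+x^4))$. By \eqref{eq:sandwich} and the second step, it converges to $\P(W>\kappa^{3/2}x)-\ind_{\{x<0\}}$ for almost every $x$. By dominated convergence the integral tends to $\E W/\kappa^{3/2}=\omega_i/\kappa^{3/2}$. \hfill$\Box$

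\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2020)]{AJG20}
S.~Agrawal, S.~Juneja, and P.~Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In \emph{ALT}, 2020.

\bibitem[Agrawal et~al.(2021)]{AJK21}
S.~Agrawal, S.~Juneja, and W.~M. Koolen. Regret minimization in heavy-tailed bandits. In \emph{COLT}, 2021. arXiv:2102.03734.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Baudry et~al.(2023)]{BSH23}
D.~Baudry, K.~Suzuki, and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. Preprint, 2023.

\bibitem[Blum and Kalai(1999)]{BK99}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

\bibitem[Bubeck et~al.(2013)]{BCL13}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59, 2013. Statements and theorem numbers refer to the arXiv version of September 2012.

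\bibitem[Burnetas and Katehakis(1996)]{BK96}
A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17, 1996.

\bibitem[Dragalin et~al.(2000)]{DTV00}
V.~P. Dragalin, A.~G. Tartakovsky, and V.~V. Veeravalli. Multihypothesis sequential probability ratio tests, Part II: Accurate asymptotic expansions for the expected sample size. \emph{IEEE Transactions on Information Theory}, 46, 2000.

\bibitem[Garivier et~al.(2019)]{GMS19}
A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem[Garivier et~al.(2022)]{GHMS22}
A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research}, 23, 2022.

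\bibitem[Genalti and Metelli(2026)]{GM26}
G.~Genalti and A.~M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

\bibitem[Honda and Takemura(2010)]{HT10}
J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.

\bibitem[Honda and Takemura(2015)]{HT15}
J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Lai and Robbins(1985)]{LR85}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.

\bibitem[Lattimore(2018)]{Lat18}
T.~Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem[Lorden(1970)]{Lor70}
G.~Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics}, 41, 1970.

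\bibitem[Ramdas(2026)]{Ram26}
A.~Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

\bibitem[von Bahr and Esseen(1965)]{BE65}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 1965.

\bibitem[Wei and Srivastava(2021)]{WS21}
L.~Wei and V.~Srivastava. Minimax policy for heavy-tailed bandits. \emph{IEEE Control Systems Letters}, 5, 2021. arXiv:2007.10493.

\end{thebibliography}

\end{document}
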